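# Dimension-free convergence of semidefinite relaxations for nonsmooth quadratic problems over sphere constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** A quadratic form can be minimized over a product of two spheres by a single semidefinite program. The method of Beck and Sharon for regularized canonical correlation analysis (CCA) and singular value decomposition (SVD) rests on this exactness, which is lost when a third sphere or an $\ell_1$ term is added. We prove that higher-order relaxations close the gap at a rate that does not depend on the dimension. For $m$ spheres and a possibly nonsmooth objective built from $k$ independent quadratic polynomials, the sum-of-squares relaxation of order $r$ has normalized error $O((m+k)^{11}/r^2)$, with an absolute constant. The exponent of $r$ is optimal for this class. For sparse CCA and SVD, where $k$ grows with the dimension, the same rate holds up to logarithms, with a constant determined by a condition number. The proof splits a relaxed solution until every relevant quadratic form is either negligible or of high effective rank.

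**Keywords:** sum-of-squares hierarchy; sphere constraints; hidden convexity; sparse CCA; sparse SVD; dimension-free bounds

**Mathematics Subject Classification:** 90C22, 90C23, 90C26

## 1. Introduction

This paper concerns the problem

$$\begin{array}{ll}\min\limits_{\mathbf x=(\mathbf x_1,\dots,\mathbf x_m)} & F(\mathbf x)\equiv p_0(\mathbf x)+\sum_{j=1}^h|p_j(\mathbf x)|\\ \text{s.t.} & \|\mathbf x_i\|=1,\quad i=1,\dots,m,\end{array}\tag{1.1}$$

where $\mathbf x_i\in\mathbb R^{d_i}$ and $p_0,\dots,p_h$ are polynomials of degree at most two in $d=d_1+\dots+d_m$ variables. We write $\mathcal M$ for the feasible set and $F_{\rm opt}$ for the optimal value. The data will be measured by

$$k=\dim\operatorname{span}\{p_0,\dots,p_h\},\qquad B=\max_{\|\mathbf x\|\le\sqrt m}\ \sum_{j=0}^h|p_j(\mathbf x)|.$$

### 1.1. Model examples

#### 1.1.1. Regularized CCA and SVD

For a symmetric matrix $\mathbf S$ and a block diagonal matrix $\mathbf H=\operatorname{diag}(\mathbf H_1,\dots,\mathbf H_m)$, the problem

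$$\min_{\mathbf x\in\mathcal M}\ \mathbf x^T\mathbf S\mathbf x+\|\mathbf H\mathbf x\|_1\tag{1.2}$$

has the form (1.1). With $m=2$ it is the model of Beck and Sharon [1], whose regularization parameters $\tau_i$ we absorb into $\mathbf H_i$. Sparse SVD corresponds to $\mathbf H_i=\tau_i\mathbf I$. In sparse CCA, $\mathbf H_i$ is $\tau_i$ times the inverse square root of a covariance matrix. The AMQ method of [1] finds approximate stationary points of a smoothed version of (1.2). It does not provide bounds on $F_{\rm opt}$ from below.

#### 1.1.2. The quadratic subproblem and multiset CCA

Each AMQ iteration finds a global solution of a problem

$$\min_{\mathbf x\in\mathcal M}\ \mathbf x^T\mathbf Q\mathbf x\tag{1.3}$$

with $m=2$. This is possible because the basic semidefinite relaxation is then exact in every dimension [2]. For $m\ge3$, problem (1.3) includes the sum-of-correlations form of multiset CCA [3], and exactness fails. For example, with $d_1=d_2=d_3=1$, the minimum of $(x_1+x_2+x_3)^2$ is $1$, while the relaxation gives $0$. For fixed $m$, the problem can still be solved in polynomial time by methods of real algebraic geometry [4–6], but those results do not measure the strength of convex relaxations.

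The standard stronger relaxations form the sum-of-squares hierarchy of Lasserre [7]. On one sphere, Fang and Fawzi [8] proved that the error at order $r$ is $O(d^2/r^2)$ for objectives of fixed degree. Magron [9] obtained the rate $O(1/r^2)$ on products of spheres. Taveira Blomenhofer et al. [10] recently proved the rate $O(1/r^4)$ for Archimedean constraint systems with linearly independent active gradients. In these estimates the constant depends on the feasible set, and hence on $d$. Orders that grow more slowly than $d$ are known to suffice for special objectives, such as polynomials with nonnegative coefficients [11] and the best separable state problem [12, 13].

Our main result, Theorem 4.1, is that the dimension can be removed altogether. The value $v_r$ of the relaxation of order $r$ satisfies

$$0\le F_{\rm opt}-v_r\le C\,\frac{(m+k)^{11}B}{r^2},\tag{1.4}$$

where $C$ is an absolute constant. Thus an order $\operatorname{poly}(m)/\sqrt\varepsilon$ determines the value of (1.3) within $\varepsilon\|\mathbf Q\|$, whatever the dimensions of the spheres. It also follows that infeasibility of a few quadratic equations on a sphere has certificates whose degree is bounded independently of the number of variables, given the margin of infeasibility. We know of no earlier bound of the form (1.4), even for three spheres. Theorem 4.2 gives a dimension-free rate for sparse CCA and SVD, and Proposition 4.1 shows that the exponent of $r$ in (1.4) cannot be improved.

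The proof builds on two known ideas. The first is to condition or reweight a solution of the relaxation until it can be rounded [11, 12, 14]. The second, due to Barvinok and Rudelson [15], is that a quadratic system is solvable if its relaxation has a sufficiently spread-out solution. The usual measure of progress, the total variance, allows a number of conditioning steps polynomial in $1/\varepsilon$. We introduce a potential built from nuclear norms and determinants. With it, all the steps together cost only as much, up to a factor polynomial in $m+k$, as a single step at the finest resolution.

Section 2 defines the relaxation. Section 3 presents and analyzes the splitting method, and Section 4 derives the rates.

### 1.2. Notation

Boldface marks vectors and matrices, and $[n]=\{1,\dots,n\}$. We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, and $\mathbf H^\dagger$ for the pseudoinverse. A symmetric matrix is written as $\mathbf G=\mathbf G_+-\mathbf G_-$ in terms of its positive and negative parts, and $|\mathbf G|=\mathbf G_++\mathbf G_-$. The letter $C$ stands for absolute constants, which may differ between occurrences.

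An *Auerbach basis* of a finite-dimensional normed space means here a basis of unit vectors whose determinant has maximal absolute value. By Cramer's rule, each coordinate of a vector in such a basis is at most the norm of that vector in absolute value.

## 2. The semidefinite relaxation model

Let $\mathcal P_s$ be the space of functions on $\mathcal M$ given by polynomials of degree at most $s$. Let $\Sigma_r\subseteq\mathcal P_{2r}$ be the cone of sums of squares of members of $\mathcal P_r$, so that $\Sigma_r\Sigma_s\subseteq\Sigma_{r+s}$. For $r\ge1$, the relaxation of order $r$ is the semidefinite program

$$v_r=\sup_{\lambda,y_1,\dots,y_h}\Big\{\lambda:\ p_0+\sum_{j=1}^hy_jp_j-\lambda\in\Sigma_r,\quad 1\pm y_j\in\Sigma_{r-1}\ \ (j\in[h])\Big\}.\tag{2.1}$$

The constraints force $|y_j|\le1$ on $\mathcal M$, so $v_r\le F_{\rm opt}$. For $h=0$ this is Lasserre's relaxation. For $h>0$, the functions $(1\pm y_j)/2$ are sum-of-squares multipliers for the epigraph constraints $t_j\ge\pm p_j$. Our upper bounds on the error therefore also apply to Lasserre's hierarchy for the epigraph formulation.

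Rescaling the variables does not affect (2.1). *From here through the proof of Theorem 4.1, we rescale so that $\|\mathbf x_i\|^2=1/m$ on $\mathcal M$.* Then $\mathcal M$ lies on the unit sphere, and $B$ is a maximum over the unit ball.

A *pseudo-expectation of order $r$* is a linear functional $L$ on $\mathcal P_{2r}$ that is nonnegative on $\Sigma_r$ and satisfies $L(1)=1$.

**Lemma 2.1.** *Suppose that for every pseudo-expectation $L$ of order $r$ there are $y_j$ with $1\pm y_j\in\Sigma_{r-1}$ and $L(p_0+\sum_jy_jp_j)\ge\lambda$. Then $v_r\ge\lambda$.*

*Proof.* If $a$ is a monomial of degree $s\le r$, expanding $1=\|\mathbf x\|^{2s}$ shows that $1-a^2\in\Sigma_r$. For two such monomials,

$$2(1\pm ab)=(a\pm b)^2+(1-a^2)+(1-b^2)\in\Sigma_r.$$

Hence $1$ is an interior point of $\Sigma_r$.

Assume that $v_r<\lambda'<\lambda$. The functions $p_0+\sum_jy_jp_j-\lambda'$ with $1\pm y_j\in\Sigma_{r-1}$ form a convex set disjoint from $\Sigma_r$. Some nonzero linear functional is therefore nonpositive on this set and nonnegative on $\Sigma_r$. It is positive at the interior point $1$. After normalization, it contradicts the hypothesis. □

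**Lemma 2.2.** *Let $a<b$, and let $t\in\mathcal P_2$ satisfy $t-a\in\Sigma_1$ and $b-t\in\Sigma_1$. If a univariate polynomial $f$ of degree at most $s$ is nonnegative on $[a,b]$, then $f(t)\in\Sigma_s$.*

*Proof.* We use the Markov–Lukács theorem [16, Theorem 1.21.1]. For $s=2l$ it gives $f=f_1^2+(t-a)(b-t)f_2^2$ with $\deg f_1\le l$ and $\deg f_2\le l-1$. For $s=2l+1$ it gives $f=(t-a)f_1^2+(b-t)f_2^2$ with both degrees at most $l$. In either case, every term belongs to $\Sigma_s$. □

The mean and covariance of a pseudo-expectation are

$$\boldsymbol\mu=L(\mathbf x),\qquad \mathbf V=L(\mathbf x\mathbf x^T)-\boldsymbol\mu\boldsymbol\mu^T.$$

They satisfy $\mathbf V\succeq\mathbf 0$ and $\|\boldsymbol\mu\|^2+\operatorname{tr}\mathbf V=1$.

A *partition of order $s$* is a finite family $g_\nu\in\Sigma_s$ with $\sum_\nu g_\nu=1$. If $L$ has order $r>s$, the partition splits $L$ into the *parts*

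$$L_\nu(f)=L(g_\nu f)/L(g_\nu),$$

defined when $L(g_\nu)>0$. These are pseudo-expectations of order $r-s$. We write $\mathbb E$ for the average over $\nu$ with weights $L(g_\nu)$, and attach the subscript $\nu$ to quantities computed from $L_\nu$.

If $L(g_\nu)=0$, the matrix $L\big(g_\nu(1,\mathbf x)(1,\mathbf x)^T\big)$ is positive semidefinite with zero trace, so it vanishes. Consequently,

$$L(f)=\mathbb E\,L_\nu(f)\quad(f\in\mathcal P_2),\qquad \mathbf V-\mathbb E\,\mathbf V_\nu=\mathbb E\,(\boldsymbol\mu_\nu-\boldsymbol\mu)(\boldsymbol\mu_\nu-\boldsymbol\mu)^T\succeq\mathbf 0.\tag{2.2}$$

Splitting a part again amounts to multiplying $g_\nu$ by the members of another partition, and the orders add.

## 3. The splitting scheme

Throughout this section, $\mathbf q:\mathbb R^d\to\mathbb R^n$ is a polynomial map of degree at most two. For $\mathbf c\in\mathbb R^n$, let $\mathbf A(\mathbf c)$ be the symmetric matrix of the quadratic part of $\mathbf c^T\mathbf q$. We assume that

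$$\|\mathbf A(\mathbf c)\|\le\|\mathbf c\|\ \text{ for all }\mathbf c,\qquad \|\mathbf x\|^2\in\operatorname{span}\{q_1,\dots,q_n\}.\tag{3.1}$$

The second condition makes $\|\mathbf q\|$ coercive. Our aim is to split a pseudo-expectation into parts for which

$$e(L)=\min_{\mathbf x\in\mathbb R^d}\|L(\mathbf q)-\mathbf q(\mathbf x)\|$$

is small. Given $\varepsilon>0$, define

$$\mathbf G(\mathbf c)=\mathbf V^{1/2}\mathbf A(\mathbf c)\mathbf V^{1/2},\qquad N(\mathbf c)=\|\mathbf G(\mathbf c)\|_*+\varepsilon\|\mathbf c\|.$$

The function $N$ is a norm on $\mathbb R^n$. We call $L$ *$\varepsilon$-flat* if

$$\|\mathbf G(\mathbf c)\|\le\frac{N(\mathbf c)}{2n}\qquad\text{for all }\mathbf c\in\mathbb R^n.$$

The next lemma is in the spirit of [15]. Counting the positive eigenvalues of $\mathbf A(\mathbf c)$ is a classical way of studying quadratic maps; see [17].

**Lemma 3.1.** *Every pseudo-expectation satisfies $e(L)\le1$. If $L$ is $\varepsilon$-flat, then $e(L)\le\varepsilon$.*

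*Proof.* Write $L(\mathbf q)=\mathbf q(\boldsymbol\mu)+\mathbf b$. Then

$$\mathbf c^T\mathbf b=\operatorname{tr}(\mathbf A(\mathbf c)\mathbf V)=\operatorname{tr}\mathbf G(\mathbf c).$$

By (3.1) and $\operatorname{tr}\mathbf V\le1$, we have $\|\mathbf b\|\le1$, which proves the first claim.

The function $\delta(t)=\min_{\mathbf x}\|\mathbf q(\boldsymbol\mu)+t\mathbf b-\mathbf q(\mathbf x)\|$ is Lipschitz, with $\delta(0)=0$ and $\delta(1)=e(L)$. It suffices to show that $\delta'(t)\le\varepsilon$ at every point $t\in(0,1)$ of differentiability. If $\delta(t)=0$, then $\delta'(t)=0$.

Otherwise, let $\mathbf x$ attain the minimum, let $\mathbf c=\mathbf q(\boldsymbol\mu)+t\mathbf b-\mathbf q(\mathbf x)\ne\mathbf 0$, and let $\mathbf J$ be the Jacobian of $\mathbf q$ at $\mathbf x$. The second-order necessary condition for the squared distance is $\mathbf J^T\mathbf J-2\mathbf A(\mathbf c)\succeq\mathbf 0$. Thus $\mathbf A(\mathbf c)$ has at most $n$ positive eigenvalues, and so does $\mathbf G(\mathbf c)$. By flatness,

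$$\mathbf c^T\mathbf b=2\operatorname{tr}\mathbf G(\mathbf c)_+-\|\mathbf G(\mathbf c)\|_*\le2n\|\mathbf G(\mathbf c)\|-\|\mathbf G(\mathbf c)\|_*\le\varepsilon\|\mathbf c\|.$$

Finally, $\delta(t')\le\|\mathbf c+(t'-t)\mathbf b\|$ with equality at $t'=t$. Hence $\delta'(t)=\mathbf c^T\mathbf b/\|\mathbf c\|\le\varepsilon$. □

### 3.1. The splitting method

The basic operation reduces the variance of one linear form. It uses the Fejér–Korovkin kernel of approximation theory [18].

**Lemma 3.2.** *For every unit vector $\boldsymbol\theta$ and integer $s\ge1$, there is a partition of order $s$ such that, for every $L$ of order at least $s+2$,*

$$\mathbb E\,\boldsymbol\theta^T\mathbf V_\nu\boldsymbol\theta\le\frac{\pi^2}{(s+2)^2}.$$

*Proof.* Let $K(\phi)=|\sum_{l=0}^sa_le^{\mathrm il\phi}|^2$, where $a_l$ is proportional to $\sin\frac{(l+1)\pi}{s+2}$ and $\sum_la_l^2=1$. The function $K$ is even and has mean $1$. The mean of $K(\phi)\cos\phi$ is $\sum_la_la_{l+1}=\cos\frac\pi{s+2}$.

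For $\nu\in[s+2]$, put $\phi_\nu=2\pi\nu/(s+2)$, and define a polynomial $g_\nu$ of degree at most $s$ by

$$g_\nu(\cos\phi)=\frac{K(\phi-\phi_\nu)+K(\phi+\phi_\nu)}{2(s+2)}.$$

It is nonnegative on $[-1,1]$. Averaging over the nodes $\phi_\nu$ is exact for trigonometric polynomials of degree at most $s+1$, so $\sum_\nu g_\nu=1$. Since $(\cos\phi-\cos\phi_\nu)^2\le2-2\cos(\phi\pm\phi_\nu)$, the same exactness gives

$$\sum_\nu g_\nu(t)(t-\cos\phi_\nu)^2\le2-2\cos\frac\pi{s+2}\le\frac{\pi^2}{(s+2)^2}\qquad(|t|\le1).\tag{3.2}$$

Now substitute $t=\boldsymbol\theta^T\mathbf x$. We have $1\pm t=\frac12\|\mathbf x\pm\boldsymbol\theta\|^2\in\Sigma_1$. By Lemma 2.2, the functions $g_\nu(t)$ form a partition of order $s$, and applying $L$ preserves (3.2). The claim follows from $\boldsymbol\theta^T\mathbf V_\nu\boldsymbol\theta\le L_\nu\big((t-\cos\phi_\nu)^2\big)$. □

The following procedure is a device for the analysis; it is not needed to compute $v_r$. Its budget is

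$$R=\Lambda/\sqrt\varepsilon,\qquad \Lambda=C_0\,n^{9/2}\log(2n),\tag{3.3}$$

where the absolute constant $C_0$ is fixed in Section 3.2.1.

**Algorithm 3.1. *Splitting method***

*Input:* $\varepsilon>0$ and a pseudo-expectation of order at least $9R+2$, regarded as a single part of cost $0$.

While some part of cost less than $8R$ is not $\varepsilon$-flat, apply the following steps to it.

1. Choose a unit vector $\bar{\mathbf c}$ maximizing the scale-invariant ratio
$$\rho(\mathbf c)=\frac{\|\mathbf G(\mathbf c)\|}{N(\mathbf c)^{9/10}(\varepsilon\|\mathbf c\|)^{1/10}}.$$
Set $\gamma=\|\mathbf G(\bar{\mathbf c})\|$, and choose a unit vector $\mathbf u$ with $\mathbf G(\bar{\mathbf c})\mathbf u=\pm\gamma\mathbf u$.
2. Let $\mathbf P$ be the spectral projector of $\mathbf V$ for the eigenvalues that are at least $\gamma/4$. Set $\mathbf v=\mathbf P\mathbf u/\|\mathbf P\mathbf u\|$, and let $\boldsymbol\theta$ be the unit vector along $\mathbf V^{-1/2}\mathbf v$.
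3. Split the part by Lemma 3.2, with this $\boldsymbol\theta$ and $s=\lfloor63/\sqrt\gamma\rfloor$. The cost of each new part is the old cost plus $s$.

Here and below, $\mathbf V^{-1/2}$ and $\mathbf G(\mathbf c)$ are regarded as operators on the range of $\mathbf V$. The proof of Lemma 3.4 shows that $\mathbf P\mathbf u\ne\mathbf 0$.

### 3.2. Convergence

#### 3.2.1. A sufficient decrease property

Splitting can increase the average of $\|\mathbf G(\mathbf c)\|$. The nuclear norm behaves better. Given a partition, define on the range of $\mathbf V$

$$\mathbf Y_\nu=\mathbf V^{-1/2}\mathbf V_\nu\mathbf V^{-1/2},\qquad \mathbf D=\mathbf I-\mathbb E\,\mathbf Y_\nu.$$

By (2.2), the range of each $\mathbf V_\nu$ lies in that of $\mathbf V$, and $\mathbf 0\preceq\mathbf D\preceq\mathbf I$.

**Lemma 3.3.** *For every partition and every $\mathbf c\in\mathbb R^n$,*

$$\mathbb E\,N_\nu(\mathbf c)\le N(\mathbf c)-\operatorname{tr}\big(\mathbf D\,|\mathbf G(\mathbf c)|\big).$$

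*Proof.* Write $\mathbf G=\mathbf G(\mathbf c)$. The symmetric matrices $\mathbf G_\nu(\mathbf c)$ and $\mathbf Y_\nu^{1/2}\mathbf G\mathbf Y_\nu^{1/2}$ have the same nonzero eigenvalues, namely those of $\mathbf A(\mathbf c)\mathbf V_\nu$. The triangle inequality gives

$$\|\mathbf G_\nu(\mathbf c)\|_*\le\operatorname{tr}(\mathbf Y_\nu\mathbf G_+)+\operatorname{tr}(\mathbf Y_\nu\mathbf G_-)=\operatorname{tr}(\mathbf Y_\nu|\mathbf G|).$$

Averaging over $\nu$ proves the claim. □

We measure progress by the largest determinant of a basis in the unit ball of $N$. Steps at different scales have different costs, so we use one such determinant for each scale. For $i=0,1,2,\dots$, set $b_i=(8n)^{10}2^{i+1}\varepsilon$, and define the norm

$$N^{(i)}(\mathbf c)=\min\{N(\mathbf c')+b_i\|\mathbf c''\|:\ \mathbf c'+\mathbf c''=\mathbf c\}$$

and the quantity

$$\Psi_i(L)=\min_{\text{bases }\mathbf c_1,\dots,\mathbf c_n}\ \log\frac{\prod_{j=1}^nN^{(i)}(\mathbf c_j)}{\varepsilon^n|\det(\mathbf c_1,\dots,\mathbf c_n)|}.$$

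The minimum is attained at an Auerbach basis of $N^{(i)}$. We have $\varepsilon\|\mathbf c\|\le N^{(i)}(\mathbf c)\le b_i\|\mathbf c\|$. Hadamard's inequality and the choice of the standard basis therefore give $0\le\Psi_i\le n\log(b_i/\varepsilon)$.

The potential is

$$\Phi(L)=W\sum_{i=0}^\infty2^{-i/4}\Psi_i(L),\qquad W=1008\,n(2n)^{5/2}\varepsilon^{-1/2}.$$

Since $\sum_i2^{-i/4}\log(b_i/\varepsilon)\le C\log(2n)$, we can fix $C_0$ in (3.3) so that

$$0\le\Phi(L)\le R\ \text{ for all }L,\qquad 63\sqrt{2n/\varepsilon}\le R.\tag{3.4}$$

**Lemma 3.4** (sufficient decrease)**.** *Suppose that $L$ has order at least $R+2$ and is not $\varepsilon$-flat. Then steps 1–3 are well defined, $1\le s\le R$, and*

$$\mathbb E\,\Phi(L_\nu)\le\Phi(L)-s.$$

*Proof.* Put $\sigma=N(\bar{\mathbf c})\ge\varepsilon$. Since $L$ is not flat and $N(\mathbf c)\ge\varepsilon\|\mathbf c\|$, we have $\rho(\bar{\mathbf c})>1/(2n)$. That is,

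$$\gamma>\frac{\sigma^{9/10}\varepsilon^{1/10}}{2n}\ge\frac\varepsilon{2n}.\tag{3.5}$$

Also $\gamma\le1$ by (3.1). Hence $1\le s\le R$ by (3.4).

*The split removes variance along $\mathbf u$.* Let $\mathbf u_0=\mathbf u-\mathbf P\mathbf u$. Since $\|\mathbf A(\bar{\mathbf c})\|\le1$,

$$|\mathbf u_0^T\mathbf G(\bar{\mathbf c})\mathbf u_0|\le\mathbf u_0^T\mathbf V\mathbf u_0\le\tfrac\gamma4\|\mathbf u_0\|^2.$$

Therefore

$$\gamma\|\mathbf u_0\|^2=|\mathbf u_0^T\mathbf G(\bar{\mathbf c})\mathbf u|\le\tfrac\gamma4\|\mathbf u_0\|^2+\gamma\|\mathbf u_0\|\,\|\mathbf P\mathbf u\|.$$

It follows that $\|\mathbf P\mathbf u\|\ge\frac34\|\mathbf u_0\|$, and thus $\mathbf v^T\mathbf u=\|\mathbf P\mathbf u\|\ge\frac35$.

By the choice of $\mathbf P$, we have $\|\mathbf V^{-1/2}\mathbf v\|^2\le4/\gamma$. Lemma 3.2 now yields

$$\|(\mathbf I-\mathbf D)\mathbf v\|^2\le\mathbf v^T(\mathbf I-\mathbf D)\mathbf v=\|\mathbf V^{-1/2}\mathbf v\|^2\,\mathbb E\,\boldsymbol\theta^T\mathbf V_\nu\boldsymbol\theta\le\frac{4\pi^2}{63^2}<\frac1{100}.$$

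Consequently,

$$\|\mathbf D^{1/2}\mathbf u\|\ge\mathbf v^T\mathbf D\mathbf u\ge\tfrac35-\tfrac1{10}=\tfrac12.\tag{3.6}$$

*No $\Psi_i$ increases on average.* Fix $i$ and an Auerbach basis $\mathbf c_1,\dots,\mathbf c_n$ of $N^{(i)}$. Write $\mathbf c_j=\mathbf c_j'+\mathbf c_j''$ with

$$N(\mathbf c_j')+b_i\|\mathbf c_j''\|=1.$$

We use the same basis and the same decompositions to bound $\Psi_i(L_\nu)$ from above. By $\log t\le t-1$ and Lemma 3.3,

$$\mathbb E\,\Psi_i(L_\nu)-\Psi_i(L)\le\sum_j\big(\mathbb E\,N_\nu(\mathbf c_j')+b_i\|\mathbf c_j''\|-1\big)\le-\sum_j\operatorname{tr}\big(\mathbf D|\mathbf G(\mathbf c_j')|\big).$$

Since $\|\mathbf G(\mathbf c_j')\|\le N(\mathbf c_j')\le1$, we have $|\mathbf G(\mathbf c_j')|\succeq\mathbf G(\mathbf c_j')^2$. Hence

$$\Psi_i(L)-\mathbb E\,\Psi_i(L_\nu)\ge\sum_j\|\mathbf D^{1/2}\mathbf G(\mathbf c_j')\mathbf u\|^2\ge0.\tag{3.7}$$

*One $\Psi_i$ pays for the step.* Now take the index $i$ with $2^i\varepsilon\le\sigma<2^{i+1}\varepsilon$. Expand $\bar{\mathbf c}=\sum_ja_j\mathbf c_j$ in the corresponding basis. Then $|a_j|\le N^{(i)}(\bar{\mathbf c})\le\sigma$. Put $\mathbf c'=\sum_ja_j\mathbf c_j'$ and $\mathbf c''=\sum_ja_j\mathbf c_j''=\bar{\mathbf c}-\mathbf c'$. We have

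$$\|\mathbf c''\|\le\frac{n\sigma}{b_i}\le\frac n{(8n)^{10}},\qquad N(\mathbf c'')\le\sigma+N(\mathbf c')\le2n\sigma.$$

Because $\bar{\mathbf c}$ maximizes $\rho$,

$$\|\mathbf G(\mathbf c'')\|\le\gamma\Big(\frac{N(\mathbf c'')}\sigma\Big)^{9/10}\|\mathbf c''\|^{1/10}\le\frac\gamma4.$$

Together with (3.6), this gives

$$\|\mathbf D^{1/2}\mathbf G(\mathbf c')\mathbf u\|\ge\gamma\|\mathbf D^{1/2}\mathbf u\|-\frac\gamma4\ge\frac\gamma4.$$

By the Cauchy–Schwarz inequality, the sum in (3.7) is at least $\gamma^2/(16n\sigma^2)$. Using $2^{-i/4}\ge(\varepsilon/\sigma)^{1/4}$ and then (3.5), we conclude that

$$\Phi(L)-\mathbb E\,\Phi(L_\nu)\ge W\Big(\frac\varepsilon\sigma\Big)^{1/4}\frac{\gamma^2}{16n\sigma^2}=\frac{63}{\sqrt\gamma}\Big(\frac{2n\gamma}{\sigma^{9/10}\varepsilon^{1/10}}\Big)^{5/2}\ge s.\qquad\square$$

#### 3.2.2. Convergence of the splitting method

**Theorem 3.1.** *Let $\mathbf q$ satisfy (3.1). For every pseudo-expectation $L$ of order $r\ge1$, there is a partition of order $r-1$ such that*

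$$\mathbb E\,e(L_\nu)\le2\Big(\frac{18\Lambda}r\Big)^2\le C\,\frac{n^9\log^2(2n)}{r^2}.$$

*Proof.* We use induction on $r$. For $r\le3$, the partition $\{1\}$ suffices, because $e(L)\le1$ and $\Lambda\ge1$.

For $r\ge4$, choose $\varepsilon=(18\Lambda/r)^2$, so that $9R=r/2$, and run Algorithm 3.1. The order of a part is $r$ minus its cost. Any part that is split therefore has order greater than $r-8R\ge R+2$, and Lemma 3.4 applies to it. Each split has finitely many parts and raises the cost by at least one, so the algorithm terminates. All final costs are less than $9R$.

By Lemma 3.4, the weighted average of potential plus cost never increases. By (3.4), the average final cost is at most $R$. A final part that is not flat has cost at least $8R$, so such parts have total weight at most $1/8$.

Each flat part satisfies $e(L_\nu)\le\varepsilon$ by Lemma 3.1. Each remaining part has an order $r'$ with $r/2\le r'<r$. By the induction hypothesis, a further partition of order $r'-1$ reduces its average error to at most $2(18\Lambda/r')^2\le8\varepsilon$. The combined partition has order $r-1$, and its average error is at most $\varepsilon+\frac18\cdot8\varepsilon=2\varepsilon$. □

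## 4. Rates of convergence of the relaxations

### 4.1. The general model

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every instance of (1.1) and every $r\ge1$,*

$$0\le F_{\rm opt}-v_r\le C\,\frac{(m+k)^{11}B}{r^2}.$$

*Proof.* We may assume that $B=1$. Set $n=m+k$ and $\mathbf p=(p_0,\dots,p_h)$. We will use an elementary fact, obtained by separating even and odd parts: if a polynomial $\mathbf x^T\mathbf A\mathbf x+\mathbf b^T\mathbf x+c$ with $\mathbf A$ symmetric is bounded by $1$ in absolute value on the unit ball, then

$$\|\mathbf A\|\le2,\qquad\|\mathbf b\|\le1,\qquad|c|\le1.\tag{4.1}$$

The vectors $\mathbf p(\mathbf x)$, $\mathbf x\in\mathbb R^d$, span a $k$-dimensional subspace of $\mathbb R^{h+1}$. Let $f_1(\mathbf x),\dots,f_k(\mathbf x)$ be the coordinates of $\mathbf p(\mathbf x)$ in an Auerbach basis of this subspace for the $\ell_1$ norm. Each $f_l$ has degree at most two and satisfies $|f_l|\le1$ on the unit ball. By (4.1), the map

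$$\mathbf q=\frac1{2\sqrt n}\big(\|\mathbf x_1\|^2,\dots,\|\mathbf x_m\|^2,f_1,\dots,f_k\big)$$

satisfies (3.1). We claim that every pseudo-expectation $L$ obeys

$$F_{\rm opt}\le L(p_0)+\sum_{j=1}^h|L(p_j)|+16\,n\,e(L).\tag{4.2}$$

Put $\delta=2\sqrt n\,e(L)$, so that the last term equals $8\sqrt n\,\delta$. If $\sqrt m\,\delta>1$, then (4.2) holds because $F_{\rm opt}\le1$ and, by (4.1), $L(p_0)\ge-4$.

Otherwise, let $\mathbf x$ attain $e(L)$. Then

$$\|\mathbf p(\mathbf x)-L(\mathbf p)\|_1\le\sum_{l=1}^k|f_l(\mathbf x)-L(f_l)|\le\sqrt k\,\delta.$$

A point $\hat{\mathbf x}\in\mathcal M$ nearest to $\mathbf x$ satisfies

$$\|\hat{\mathbf x}-\mathbf x\|^2=\sum_i\big(\|\mathbf x_i\|-m^{-1/2}\big)^2\le m\sum_i\big(\|\mathbf x_i\|^2-m^{-1}\big)^2\le m\delta^2\le1.$$

Applying (4.1) to each polynomial $\sum_j\pm p_j$ gives

$$\|\mathbf p(\hat{\mathbf x})-\mathbf p(\mathbf x)\|_1\le5\|\hat{\mathbf x}-\mathbf x\|+2\|\hat{\mathbf x}-\mathbf x\|^2\le7\sqrt m\,\delta.$$

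Thus $\|\mathbf p(\hat{\mathbf x})-L(\mathbf p)\|_1\le8\sqrt n\,\delta$, and (4.2) follows from $F_{\rm opt}\le F(\hat{\mathbf x})$.

Now let $L$ have order $r$, and let $\{g_\nu\}$ be the partition of Theorem 3.1. Define

$$y_j=\sum_\nu\operatorname{sign}\big(L(g_\nu p_j)\big)\,g_\nu.$$

Then $1\pm y_j\in\Sigma_{r-1}$. By (2.2), and by (4.2) applied to each part,

$$L\Big(p_0+\sum_jy_jp_j\Big)=\mathbb E\Big(L_\nu(p_0)+\sum_j|L_\nu(p_j)|\Big)\ge F_{\rm opt}-C\,\frac{n^{10}\log^2(2n)}{r^2}.$$

Lemma 2.1 and the inequality $\log^2(2n)\le Cn$ finish the proof. □

We now return to spheres of radius one.

**Corollary 4.1.**

*(a) For problem (1.3), the error of Lasserre's relaxation of order $r$ is at most $Cm^{12}\|\mathbf Q\|/r^2$.*

*(b) Let $p_1,\dots,p_h$ have degree at most two. Suppose that $\sum_j|p_j|\le1$ on the unit ball of $\mathbb R^d$ and $\sum_j|p_j|\ge\delta>0$ on the unit sphere. Then on the sphere there is an identity*

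$$-1=f_0+\sum_{j=1}^hf_jp_j,$$

*where $f_0$ is a sum of squares and all the polynomials $f_j$ have degree at most $Ch^{11/2}\delta^{-1/2}$.*

*Proof.* In (a), $k\le1$ and $B=m\|\mathbf Q\|$. For (b), take $m=1$, $p_0=0$ and an order $r$ for which Theorem 4.1 gives $v_r\ge\delta/2$. Then divide a certificate in (2.1) with $\lambda>0$ by $\lambda$. □

### 4.2. Sparse CCA and SVD

In problem (1.2) we have $k\le1+\operatorname{rank}\mathbf H$, so Theorem 4.1 is dimension-free for penalties of bounded rank. The penalties in sparse CCA and SVD have full rank. For these we reduce to few terms by sampling the important rows of $\mathbf H$ with sum-of-squares weights.

Assume that $\mathbf H$ has $h\ge1$ linearly independent rows. An unpenalized block is represented by a matrix $\mathbf H_i$ with no rows. Define

$$\beta=\max\{\|\mathbf S\|,\|\mathbf H\|\},\qquad\kappa=\beta\,\|\mathbf H^\dagger\|\ge1.$$

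For the sparse SVD of a matrix $\mathbf X$ with $\tau_1=\tau_2=\tau>0$, this gives $\kappa=\max\{1,\|\mathbf X\|/(2\tau)\}$.

Let $\mathbf w=\mathbf H\mathbf x$, and let $\boldsymbol\Pi_i$ be the orthogonal projector onto block $i$. Consider the linear maps

$$\mathbf z^{(0)}=14m(\mathbf H^\dagger)^T\mathbf S\mathbf x,\qquad\mathbf z^{(i)}=14m(\mathbf H^\dagger)^T\boldsymbol\Pi_i\mathbf x\ \ (i\in[m]),\qquad\mathbf z^{(m+1)}=7m\kappa^2\mathbf w.$$

For $J\subseteq[h]$, put

$$F_J(\mathbf x)=\mathbf x^T\mathbf S\mathbf x+\sum_{j\in J}|w_j|+\sum_{a=0}^{m+1}\Big|\sum_{j\notin J}z_j^{(a)}w_j\Big|.$$

**Lemma 4.1.** *If $\beta=1$, then $-m\le F_{\rm opt}\le2m$, and $F_J\ge F_{\rm opt}$ on $\mathcal M$ for every $J\subseteq[h]$.*

*Proof.* On $\mathcal M$ we have $|\mathbf x^T\mathbf S\mathbf x|\le m$. In each penalized block there is a unit vector whose image under $\mathbf H_i$ has a single nonzero entry, of magnitude at most $1$. These facts give the bounds on $F_{\rm opt}$.

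Fix $\mathbf x\in\mathcal M$. Write $\mathbf w=\mathbf w'+\mathbf w''$, with $\mathbf w'$ supported on $J$ and $\mathbf w''$ on its complement. Set $\mathbf u=\mathbf H^\dagger\mathbf w''$ and $\mathbf x'=\mathbf x-\mathbf u$, so that $\mathbf H\mathbf x'=\mathbf w'$. Then

$$F_J(\mathbf x)=\mathbf x^T\mathbf S\mathbf x+\|\mathbf w'\|_1+7mE,\qquad E=2|\mathbf x^T\mathbf S\mathbf u|+2\sum_i|\mathbf x_i^T\mathbf u_i|+\kappa^2\|\mathbf w''\|^2.$$

Since $\|\mathbf u\|\le\kappa\|\mathbf w''\|$, expanding the squares gives

$$\mathbf x'^T\mathbf S\mathbf x'\le\mathbf x^T\mathbf S\mathbf x+E,\qquad\sum_i\big|\|\mathbf x_i'\|^2-1\big|\le E.$$

There is nothing to prove if $F_J(\mathbf x)\ge2m$. Otherwise $\|\mathbf w'\|_1\le3m$ and $E\le\frac12$. Normalizing the blocks of $\mathbf x'$ produces a point $\hat{\mathbf x}\in\mathcal M$ with $\|\hat{\mathbf x}-\mathbf x'\|\le E$. Each block is multiplied by at most $(1-E)^{-1/2}\le1+E$. Hence

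$$F(\hat{\mathbf x})\le\mathbf x^T\mathbf S\mathbf x+E+(2\sqrt m+E)E+(1+E)\|\mathbf w'\|_1\le F_J(\mathbf x).\qquad\square$$

**Theorem 4.2.** *Consider problem (1.2), where $\mathbf H$ has linearly independent rows. For every $r\ge1$,*

$$0\le F_{\rm opt}-v_r\le C\beta\,\frac{\big((m\kappa)^4\log(2m\kappa r)\big)^{12}}{r^2}.$$

*Proof.* Scale the objective so that $\beta=1$. Define

$$\psi_j=(m+2)\sum_{a=0}^{m+1}\big(z_j^{(a)}\big)^2,\qquad U=441(m+2)m^3\kappa^4,\qquad T=\lceil U\log(Ur^2)\rceil.$$

It suffices to bound the error by $CT^{12}/r^2$. If $r<2T+2$, this follows from $v_r\ge-m$ and $F_{\rm opt}\le2m$. We therefore assume that $r'=r-T-1\ge r/2$.

For all $\mathbf x\in\mathbb R^d$ we have $\sum_{j=1}^h\psi_j\le U\|\mathbf x\|^2/m$. Hence $\psi_0\equiv U-\sum_{j=1}^h\psi_j$ belongs to $\Sigma_1$. For a sequence $\nu=(j_1,\dots,j_T)\in\{0,\dots,h\}^T$, let $J(\nu)$ be the set of its nonzero entries, and put $g_\nu=\prod_{t=1}^T(\psi_{j_t}/U)$. These functions form a partition of order $T$, and

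$$\sum_{\nu:\,j\notin J(\nu)}g_\nu=(1-\psi_j/U)^T\qquad(j\in[h]).\tag{4.3}$$

The function $F_{J(\nu)}$ is an objective of the form (1.1), with

$$m+k\le T+2m+3\le2T,\qquad B\le m+\sqrt{Tm}+\sqrt{Um}\le3T.$$

By Theorem 4.1 and Lemma 4.1, the value $\lambda=F_{\rm opt}-CT^{12}/r^2$ is feasible in its relaxation of order $r'$, for a suitable $C$ independent of $\nu$. Denote the corresponding multipliers by $y_{\nu j}$, $j\in J(\nu)$, and $\eta_{\nu a}$, $0\le a\le m+1$. For $j\notin J(\nu)$, define $y_{\nu j}=\sum_a\eta_{\nu a}z_j^{(a)}$. The certificate then reads

$$\mathbf x^T\mathbf S\mathbf x+\sum_{j=1}^hy_{\nu j}w_j-\lambda\in\Sigma_{r'}.$$

Multiply by $g_\nu$ and sum over $\nu$. With $\tilde y_j=\sum_\nu g_\nu y_{\nu j}$, we obtain

$$\mathbf x^T\mathbf S\mathbf x+\sum_{j=1}^h\tilde y_jw_j-\lambda\in\Sigma_{r-1}.\tag{4.4}$$

It remains to bound $\tilde y_j$. For $A=m+2$, we have the identity

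$$\frac{1+A^2z^2}{2A}\pm\eta z=\frac{1\pm\eta}2\cdot\frac{(1+Az)^2}{2A}+\frac{1\mp\eta}2\cdot\frac{(1-Az)^2}{2A}.$$

Summing it over $a$, with $z=z_j^{(a)}$ and $\eta=\eta_{\nu a}$, shows that $\frac12(1+\psi_j)\pm y_{\nu j}\in\Sigma_{r'}$ for $j\notin J(\nu)$. For $j\in J(\nu)$ we already have $1\pm y_{\nu j}\in\Sigma_{r'}$. By (4.3),

$$1+\tfrac12(\psi_j-1)(1-\psi_j/U)^T\pm\tilde y_j\in\Sigma_{r-1}.$$

On $[0,U]$, the polynomial $\frac12(t-1)(1-t/U)^T$ is at most $Ue^{-T/U}\le r^{-2}$. Both $\psi_j$ and $U-\psi_j$ lie in $\Sigma_1$, and $T+1\le r-1$. Lemma 2.2 therefore gives $1+r^{-2}\pm\tilde y_j\in\Sigma_{r-1}$.

Thus the multipliers $\tilde y_j/(1+r^{-2})$ are admissible in (2.1). Add $r^{-2}(\mathbf x^T\mathbf S\mathbf x+m)\in\Sigma_1$ to (4.4) and divide by $1+r^{-2}$. This yields

$$v_r\ge\frac{\lambda-mr^{-2}}{1+r^{-2}}\ge F_{\rm opt}-\frac{CT^{12}+3m}{r^2}.\qquad\square$$

### 4.3. Tightness

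**Proposition 4.1.** *For every $r\ge1$, there is an instance of (1.2) with $m=2$, $d_1=d_2=2$, $k=2$ and $B\le\sqrt2$ for which*

$$F_{\rm opt}-v_r\ge\frac1{250r^2}.$$

*Proof.* Take $\mathbf S=\mathbf 0$ and leave the second block unpenalized. Writing $\mathbf x_1=(\cos\phi,\sin\phi)$, choose the linear forms $p_j=h^{-1}\sin(\phi-\pi j/h)$, $j\in[h]$. Then $F$ is a Riemann sum for the mean of $|\sin|$, so $F_{\rm opt}\to2/\pi$ as $h\to\infty$.

Let $y$ be a trigonometric polynomial of degree at most $2r$ with $|y|\le1$. Bernstein's inequality gives $|y'|\le2r$. Hence $y(\phi)-y(-\phi)\le1$ for $0\le\phi\le1/(4r)$, and

$$\frac1{2\pi}\int_{-\pi}^\pi\big(|\sin\phi|-y(\phi)\sin\phi\big)\,d\phi\ge\frac1{2\pi}\int_0^{1/(4r)}\sin\phi\,d\phi\ge\frac1{210r^2}.$$

Any feasible point of (2.1) satisfies $\lambda\le\sum_jy_jp_j$ on $\mathcal M$. Fix $\mathbf x_2$, average over $\phi$, and apply the last inequality to a translate of each $y_j$. We obtain $v_r\le2/\pi-1/(210r^2)$ for every $h$. A sufficiently large $h$ gives the claim. □

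## 5. Discussion

The exactness of the two-sphere relaxation holds in every dimension. Theorem 4.1 shows that this independence of the dimension survives when exactness does not: the order needed for a given accuracy is governed by the number of spheres and of independent quadratic functions. Theorem 4.2 extends the conclusion to the nonsmooth sparse CCA and SVD models of [1], where the relaxation supplies certified lower bounds against which a stationary point can be compared.

These results concern the strength of the relaxations. The program (2.1) has size $(h+1)d^{O(r)}$, and we do not claim a practical algorithm. The powers of $m+k$ and $\kappa$ have not been optimized. Some polynomial dependence on $m$ is unavoidable, since (1.3) with all $d_i=1$ includes Max-Cut, where a small constant relative error requires an order linear in $m$ [19, 20].

Proposition 4.1 settles the exponent of $r$ for the relaxation (2.1) of the general model, but its example uses the absolute values. For the smooth problem (1.3), we do not know whether the fixed-dimension rate $1/r^4$ of [10] also holds with a constant independent of $d$.

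## References

1. A. Beck, R. Sharon, A nonsmooth, nonconvex optimization approach over sphere constraints for variants of regularized CCA and SVD, *J. Ind. Manag. Optim.*, **22** (2026), 2301–2318.
2. Y. Ye, S. Zhang, New results on quadratic minimization, *SIAM J. Optim.*, **14** (2003), 245–267.
3. J. R. Kettenring, Canonical analysis of several sets of variables, *Biometrika*, **58** (1971), 433–451.
4. A. I. Barvinok, Feasibility testing for systems of real quadratic equations, *Discrete Comput. Geom.*, **10** (1993), 1–13.
5. D. Grigoriev, D. V. Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, *Comput. Complexity*, **14** (2005), 20–52.
6. D. Bienstock, A note on polynomial solvability of the CDT problem, *SIAM J. Optim.*, **26** (2016), 488–498.
7. J. B. Lasserre, Global optimization with polynomials and the problem of moments, *SIAM J. Optim.*, **11** (2001), 796–817.
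8. K. Fang, H. Fawzi, The sum-of-squares hierarchy on the sphere and applications in quantum information theory, *Math. Program.*, **190** (2021), 331–360.
9. V. Magron, Convergence rates for polynomial optimization on set products, arXiv preprint, (2025).
10. A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, J. Vera, Optimal degree bounds for sum-of-squares representations, *arXiv:2610.24638*, (2026).
11. B. Barak, J. A. Kelner, D. Steurer, Rounding sum-of-squares relaxations, *Proc. 46th ACM STOC*, (2014), 31–40.
12. B. Barak, P. K. Kothari, D. Steurer, Quantum entanglement, sum of squares, and the log rank conjecture, *Proc. 49th ACM STOC*, (2017), 975–988.
13. F. Granha Jeronimo, P. Wu, H. Xu, An argmax principle for sum-of-squares relaxations on the sphere, *arXiv:2608.02594*, (2026).
14. B. Barak, P. Raghavendra, D. Steurer, Rounding semidefinite programming hierarchies via global correlation, *Proc. 52nd IEEE FOCS*, (2011), 472–481.
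15. A. Barvinok, M. Rudelson, When a system of real quadratic equations has a solution, *Adv. Math.*, **403** (2022), 108391.
16. G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
17. A. Agrachev, A. Lerario, Systems of quadratic inequalities, *Proc. Lond. Math. Soc.*, **105** (2012), 622–660.
18. R. A. DeVore, *The Approximation of Continuous Functions by Positive Linear Operators*, Lecture Notes in Mathematics 293, Springer, 1972.
19. G. Schoenebeck, Linear level Lasserre lower bounds for certain k-CSPs, *Proc. 49th IEEE FOCS*, (2008), 593–602.
20. M. Tulsiani, CSP gaps and reductions in the Lasserre hierarchy, *Proc. 41st ACM STOC*, (2009), 303–312.
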